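\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\cM{{\cal M}}
\def\cL{{\cal L}}
\def\cF{{\cal F}}
\def\Risk{{\sf R}}
\def\Ent{{\sf H}}
\def\Inf{{\sf I}}
\def\id{{\mathbf 1}}
\def\Tr{{\rm Tr}}
\def\Cov{{\rm Cov}}
\def\eps{\epsilon}
\def\<{\langle}
\def\>{\rangle}
\def\hM{\widehat{M}}
\def\hX{\widehat{X}}
\def\hY{\widehat{Y}}
\def\hK{\widehat{K}}
\def\tA{\widetilde{A}}

\begin{document}

\title{The Exact Minimax Error of Matrix Completion\\ with Bounded Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be an $m\times n$ matrix, $m\ge n$, with rank at most $r$ and entries in $[-1,1]$. A uniformly random set $E$ of its entries is observed without noise. We show that, whenever $n\ll|E|\ll mn$ and for every rank, the least mean square error that can be guaranteed is $(1+o(1))\varphi(\lambda)$, where
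\[
\lambda=\frac{|E|}{mr}\,,\qquad
\varphi(\lambda)=\begin{cases}e^{-\lambda}&\text{if }\lambda\le1,\\ 1/(e\lambda)&\text{if }\lambda\ge1.\end{cases}
\]
For $|E|\gg nr$ this error is attained in polynomial time.

This determines how far the error bound of Keshavan, Montanari and Oh can be improved, constant included. The answer depends on $mr$, and not on the number $r(m+n-r)$ of degrees of freedom. To explain this, we prove that for $1\ll r\ll m$ the bounded matrices of rank $r$ lie close to $e^{o(mr)}$ affine subspaces of dimension at most $mr$.
\end{abstract}

\section{Introduction}

A movie service knows a few of its customers' ratings and has to guess the rest. The ratings lie on a bounded scale and the full table has low rank, but nothing else is promised. Keshavan, Montanari and Oh \cite{KMO10} proved that this is enough: a trimmed singular value decomposition has small average error once each row contains a large multiple of $r$ known entries. They also asked how the error really decays with the number of observations per degree of freedom. We consider two questions. What is the smallest error that any method can guarantee under these assumptions? Can an efficient method reach it?

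\subsection{Model definition}

Let $m\ge n\ge r\ge1$, and let $\cM$ be the set of matrices in $[-1,1]^{m\times n}$ of rank at most $r$. The set $E\subseteq[m]\times[n]$ is uniformly random among those of a given size. An estimator $\hM$ is any function, possibly randomized, of $E$ and of the entries of $M$ in $E$. The minimax error is
\[
\Risk=\inf_{\hM}\ \sup_{M\in\cM}\ \frac1{mn}\,\E\|\hM-M\|_F^2\,.
\]
We write $p=|E|/(mn)$ and $\lambda=|E|/(mr)=pn/r$, and define $\varphi$ as in the abstract.

In this notation, with $\alpha=m/n$, Theorem 1.1 of \cite{KMO10} bounds the mean square error by
\begin{equation}\label{eq:KMO}
C\alpha^{3/2}\,\frac{rn}{|E|}
\end{equation}
with probability $1-1/n^3$, for each $M\in\cM$.

\subsection{An example and an algorithm}\label{sec:example}

\noindent{\bf Block matrices.} Take disjoint sets of columns $B_1,\dots,B_r$ and independent uniform signs $\xi_{ia}$. Let
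\begin{equation}\label{eq:block}
M_{ij}=\xi_{ia}\ \text{ for } j\in B_a\,,\qquad M_{ij}=0\ \text{ for } j\notin B_1\cup\dots\cup B_r\,.
\end{equation}
If $E$ misses $\{i\}\times B_a$, nothing is known about $\xi_{ia}$. Blocks of width $b$ therefore force an error of about $(rb/n)e^{-pb}$. The maximum of this expression subject to $rb\le n$ is $\varphi(\lambda)$.

The example looks wasteful, because it gives away the row space of $M$. When $m=n$ it uses only about half of the degrees of freedom. We will show that, asymptotically, no example is harder.

\medskip
\noindent{\bf Strips.} For $|E|\gg nr$, the example confines all the difficulty to a thin strip of columns. Our algorithm locates such strips in a general matrix and treats them separately.

\medskip
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{{\sc Strip Completion}}\\
\hline
1: & Compute a rough estimate $M_1$ of rank $r$;\\
2: & Mark the rows and columns on which $M_1$ fits badly;\\
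3: & Refit the unmarked block;\\
4: & Estimate the Gram matrices of the two marked strips, modulo\\
   & the singular spaces of that block, and keep $r$ eigenvalues in all;\\
5: & Complete the strips line by line, by ridge regression.\\
\hline
\end{tabular}

\medskip
\noindent The steps are specified in Section \ref{sec:alg}. They use singular value decompositions and convex programs of polynomial size, whose solutions we treat as exact.

\subsection{Main results}

The first result is the lower bound given by the example.

\begin{thm}\label{thm:lower}
There is a numerical constant $C$ such that
\[
\Risk\ge\big(1-Cp-C/m\big)\,\varphi(\lambda)\,.
\]
\end{thm}

Our main result is that this bound is exact, uniformly in the rank and the aspect ratio.

\begin{thm}\label{thm:main}
For every $\delta>0$ there is $c=c(\delta)$ such that, if $cn\le|E|\le mn/c$, then
\[
(1-\delta)\,\varphi(\lambda)\le\Risk\le(1+\delta)\,\varphi(\lambda)\,.
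\]
\end{thm}

Both theorems are proved in Section \ref{sec:main}. As an illustration, take $m=n$ and $1\ll r\ll n$. With $|E|=nr$ entries, about half the number of degrees of freedom, the minimax error tends to $1/e$.

Neither restriction on $|E|$ can be dropped. If $|E|=mn$ then $\Risk=0$. If $r=1$, $m=n$ and $|E|=n/2$, let $M=uv^T$ with random sign vectors $u,v$. Then $M_{ij}$ is independent of the data unless $i$ and $j$ are connected in the bipartite graph $E$. This graph is subcritical, so $\Risk\to1>\varphi(1/2)$.

The bound is attained efficiently in the whole range where (\ref{eq:KMO}) tends to zero, and in a larger range for tall matrices.

\begin{thm}\label{thm:alg}
For every $\delta>0$ there is $c=c(\delta)$ such that, if $|E|\ge cnr$, then {\sc Strip Completion}, with parameters depending on $\delta$, runs in polynomial time and satisfies
\[
\frac1{mn}\,\E\|\hM-M\|_F^2\le(1+\delta)\,\varphi(\lambda)\qquad\text{for all }M\in\cM\,.
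\]
\end{thm}

This theorem is proved in Section \ref{sec:alg}. Thus, for $mr\ll|E|\ll mn$, the factor $C\alpha^{3/2}$ in (\ref{eq:KMO}) can be replaced by $(1+o(1))\alpha/e$ in a bound on the expected error, and by nothing smaller. Allowing failure with probability $1/n^3$ does not avoid the lower bound, since estimates can be clipped to $[-1,1]$ and $\varphi(\lambda)\ge1/(en)$.

For $|E|=O(nr)$ the proof of Theorem \ref{thm:main} rests on a geometric fact which does not involve sampling.

\begin{thm}\label{thm:cover}
For every $\delta>0$ there is $c=c(\delta)$ such that the following holds if $r\ge c$ and $m\ge cr$. There is a family of at most $e^{\delta mr}$ affine subspaces of $\reals^{m\times n}$, each of dimension at most $mr$, such that every $M\in\cM$ is within Frobenius distance $\delta\sqrt{mn}$ of one of them.
\end{thm}

This theorem is proved in Section \ref{sec:cover}. The intuition is as follows. Write $M=XY^T$. If the rows of $X$ and those of $Y$ were free to vary in many common directions, the entries of $M$ would have Gaussian-like tails and could not all lie in $[-1,1]$. So $\reals^r$ must split into two parts, with $X$ cheap to describe on one and $Y$ cheap to describe on the other.

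\subsection{Related work}

Earlier results for $\cM$ concern the order of the error. Besides (\ref{eq:KMO}), Foygel and Srebro \cite{FS11} showed that max-norm regression has error $\delta$ from $O(r(m+n)\delta^{-1}\log^3(1/\delta))$ entries. With noise, the minimax rate is known up to logarithmic or constant factors \cite{NW12,KLT11,Klo15}. We are not aware of a previous determination of the constant, or of the error when $|E|$ is below the number of degrees of freedom.

Incoherent matrices behave differently. The error then decays faster \cite{GLZ17}, and an $n\times n$ matrix with incoherence $\mu$ can be recovered exactly from $O(\mu rn\log n)$ entries \cite{Har26,YCT26}. For $\lambda\ge1$ the example (\ref{eq:block}) has incoherence at least $\lambda$.

The example itself is of a familiar kind. Cand\`es and Tao \cite{CT10} use unobserved blocks to rule out exact recovery, and \cite{KMO08} derives a lower bound on the error from rows with few entries. What is new is that blocks of the right width are least favorable.

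Our proofs borrow several ideas.
\begin{itemize}
\item Section \ref{sec:linear} uses a leave-one-out argument in the style of \cite{FW02}. It also follows the mean of a residual matrix, as in the analysis of randomly pivoted Cholesky \cite{CETW}.
\item Section \ref{sec:cover} uses the pinning argument of \cite{Mon08,RT12}. Lemma \ref{lem:tail} amplifies a discrepancy of order $1/\sqrt r$, as Lovett \cite{Lov16} does for the log-rank problem. It is also related to the anti-concentration inequality of \cite{CR12}.
\item Section \ref{sec:alg} uses the log-determinant penalty from online learning \cite{Chr14,MHT18}, and sets aside heavy rows and columns of a residual as in \cite{KLL23}. It estimates a Gram matrix as in one-sided completion \cite{CLV23}, with Grothendieck's inequality applied as in \cite{GV16}.
\end{itemize}

\subsection{Open problems and future directions}

\emph{1. Efficiency for $|E|=O(nr)$.} In this range our estimator is not efficient, and this may be unavoidable. Even \cite{Eve26} gives evidence of a computational gap for clustering with missing data, a problem close to (\ref{eq:block}) with hidden blocks.

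\smallskip
\emph{2. Rates.} Our constant $c(\delta)$ in Theorem \ref{thm:cover}, and hence in Theorem \ref{thm:main}, is very large. We do not know its true growth.

\smallskip
\emph{3. Bounded degree.} When $r$ and $|E|/n$ are both fixed, percolation contributes to the error, and we have not determined the limit of $\Risk$.

\section{Poisson sampling and some notations}

A \emph{sample of intensity $t$} of a finite set is a multiset $S$ whose multiplicities are independent Poisson variables of mean $t$. We will use the Mecke identity
\begin{equation}\label{eq:mecke}
\E\sum_{j\in S}f(j,S)=t\sum_j\E f(j,S+j)\,.
\end{equation}
For a matrix $A$ and a sample of its positions with multiplicities $N_{ij}$, let $A^S_{ij}=N_{ij}A_{ij}/t$. These entries are independent, with mean $A_{ij}$ and variance $A_{ij}^2/t$.

From $E$ one can simulate $|E|$ independent uniform positions: order $E$ at random, and use its next element whenever a new position is needed. Hence one can simulate independent samples of total intensity $(1-\gamma)p$, except with probability $e^{-\gamma^2|E|/2}$. Final estimates are clipped to $[-1,1]$, and $\varphi(\lambda)\ge1/(e|E|)$. So for fixed $\gamma$ this event contributes $o(\varphi(\lambda))$ as $|E|\to\infty$, and we ignore it.

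The function $\lambda\varphi(\lambda)$ is nondecreasing and at most $1/e$. In particular $\varphi((1-\gamma)\lambda)\le\varphi(\lambda)/(1-\gamma)$.

We write $\|A\|_2$, $\|A\|_F$, $\|A\|_*$ for the operator, Frobenius and nuclear norms, and $\|A\|_{\infty\to1}$ for the maximum of $a^TAb$ over sign vectors. The $i$-th row of $X$ is $X_i$. Projectors are orthogonal, and $P^\perp=\id-P$. The truncation of $A$ to its $r$ largest singular values is $[A]_r$. If $M$ has rank at most $r$, then $\|[A]_r-M\|\le2\|A-M\|$ in every unitarily invariant norm. Entropy and mutual information, in nats, are $\Ent$ and $\Inf$. The letter $C$ denotes numerical constants, and we assume $\delta\le1$.

We use four standard facts.
\begin{itemize}
\item[{\bf F1.}] Every $M\in\cM$ equals $XY^T$ with all $\|X_i\|^2,\|Y_j\|^2\le\sqrt r$ \cite[Lemma 1]{FS11}.
\item[{\bf F2.}] (Grothendieck) $\sum_{ij}A_{ij}\<u_i,v_j\>\le2\|A\|_{\infty\to1}$ for vectors $u_i,v_j$ of norm at most one \cite{Ver18}.
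\item[{\bf F3.}] (Sudakov) The image of the unit ball under a matrix $A$ can be covered by $\exp(C\|A\|_F^2/\rho^2)$ balls of radius $\rho$ \cite{Ver18}.
\item[{\bf F4.}] For $\rho<1$, the $m\times n$ matrices with rank at most $s$ and Frobenius norm at most one have a $\rho$-net of size $(C/\rho)^{Cms}$ \cite{CP11}.
\end{itemize}

\section{Proof of Theorems \ref{thm:lower} and \ref{thm:main}, and technical results}\label{sec:main}

\begin{proof}(Theorem \ref{thm:lower})
We may assume $p\le1/4$ and $m\ge2$. The probability that $E$ misses $b\le n$ given positions is
\[
\prod_{l=0}^{b-1}\Big(1-\frac{|E|}{mn-l}\Big)\ge\Big(1-\frac{pm}{m-1}\Big)^b\ge e^{-pb(1+Cp+C/m)}\,.
\]
Draw $M$ from (\ref{eq:block}). If $E$ misses $\{i\}\times B_a$, then each entry of this block has conditional mean square error at least one, whatever the estimator.

If $\lambda\ge1$, use blocks of width $\lfloor1/p\rfloor$. They fit because $r/p\le n$, and they fill a fraction at least $(1-p)/\lambda$ of the columns. If $\lambda<1$, partition all the columns into blocks of width $b\le n/r+1$, so that $pb\le\lambda+p$. In both cases the bound follows.
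\end{proof}

Our key technical result solves the problem when the unknown vector lies in a known subspace. Let $K$ be a positive semidefinite $N\times N$ matrix, and let $v_j$ be the rows of $V=K^{1/2}$. Given the coordinates of $x\in\reals^N$ in a sample $S$, the \emph{ridge predictor} is
\[
\hat x=V\hat\theta\,,\qquad\hat\theta=\arg\min_\theta\Big\{\sum_{j\in S}(x_j-\<v_j,\theta\>)^2+\eta\|\theta\|^2\Big\}\,.
\]
It is linear in $x$. Hence $\E\|\hat x-x\|^2=x^TGx$ for a positive semidefinite matrix $G$.

\begin{lemma}\label{lem:linear}
Assume that $K$ has rank at most $a$ and diagonal entries at most one, that $S$ has intensity $t$, and that $0<\eta\le1$. Then for every symmetric matrix $K'$,
\[
\<G,K'\>\le e^{e\eta}N\,\varphi(tN/a)+4\eta^{-2}\|K'-K\|_*\,.
\]
\end{lemma}

The proof is in Section \ref{sec:linear}. We now deduce the main result from this lemma and Theorems \ref{thm:alg} and \ref{thm:cover}.

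\begin{proof}(Theorem \ref{thm:main})
The lower bound follows from Theorem \ref{thm:lower}, since $p\le1/c$ and $m\ge c^2$.

Let $c_1$ be the constant of Theorem \ref{thm:alg}. If $|E|\ge c_1nr$, that theorem gives the upper bound. If $\lambda\le\delta/2$, the estimator $\hM=0$ does. In the remaining case
\[
\delta/2\le\lambda\le c_1\,,\qquad r\ge c/c_1\,,\qquad m\ge n=\lambda r/p\ge c\delta r/2\,.
\]
For large $c$, Theorem \ref{thm:cover} therefore applies with any prescribed accuracy $\delta_1$.

The maps from data to $[-1,1]^{m\times n}$ form a convex set which is compact in the product topology. The error at a fixed $M$ depends on finitely many values of the map, and is convex and continuous. By the minimax theorem, it suffices to bound the Bayes error for every finitely supported prior on $\cM$.

Fix such a prior. Let $Z$ be the index of a subspace from Theorem \ref{thm:cover} that is close to $M$, so that $\Ent(Z)\le\delta_1mr$. Let $e_1,e_2,\dots$ be independent uniform positions, and let $\cF_k$ consist of the first $k$ positions and their values. Let $\rho(k)$ be the Bayes error given $\cF_k$, and $\rho_Z(k)$ the Bayes error given $(\cF_k,Z)$. Both are nonincreasing, and it suffices to bound $\rho(|E|)$. By Pinsker's inequality,
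\begin{align*}
\rho(k)-\rho_Z(k)&=\E\Big(\E[M_{e_{k+1}}|\cF_k,e_{k+1},Z]-\E[M_{e_{k+1}}|\cF_k,e_{k+1}]\Big)^2\\
&\le2\,\Inf(Z;M_{e_{k+1}}\,|\,\cF_k,e_{k+1})\,.
\end{align*}
The right-hand sides sum to at most $2\Ent(Z)$. Averaging over $k_0\le k<|E|$, with $k_0=\lfloor(1-\gamma)|E|\rfloor$, gives
\[
\rho(|E|)\le\rho_Z(k_0)+\frac{2\delta_1}{\gamma\lambda}\,.
\]

Now regard $M$ as a vector of length $N=mn$, and let $K'$ be its covariance given $Z$. Its diagonal entries are at most one, and its eigenvalues after the first $mr$ sum to at most $\delta_1^2mn$. Apply Lemma \ref{lem:linear} to $x=M-\E[M|Z]$, with $K=[K']_{mr}$, $a=mr$ and $t=(1-2\gamma)p$. This sample has at most $k_0$ points with probability tending to one. We obtain
\[
\Risk\le\frac{e^{e\eta}}{1-2\gamma}\,\varphi(\lambda)+\frac{4\delta_1^2}{\eta^2}+\frac{4\delta_1}{\gamma\delta}+o(1)\qquad\text{as }c\to\infty\,.
\]
Since $\varphi(\lambda)\ge\varphi(c_1)$, it is enough to choose $\eta$ and $\gamma$ small, then $\delta_1$ small, and then $c$ large.
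\end{proof}

\section{Proof of Lemma \ref{lem:linear}}\label{sec:linear}

We show that $\|G\|_2\le4\eta^{-2}$ and that $\<G,K\>\le e^{e\eta}N\varphi(tN/a)$. Throughout, $\Theta_S=(\id+\eta^{-1}\sum_{j\in S}v_jv_j^T)^{-1}$.

\subsection{Bounding the norm of $G$}

Let $u_j(S)=x_j-\hat x_j$. The Sherman--Morrison formula gives
\[
u_j(S)=\big(1+\eta^{-1}v_j^T\Theta_Sv_j\big)\,u_j(S+j)\,,
\]
and the factor in parentheses is at most $2/\eta$. By (\ref{eq:mecke}), and by comparing $\hat\theta$ with $\theta=0$,
\[
t\sum_j\E\,u_j(S+j)^2=\E\sum_{j\in S}u_j(S)^2\le\E\sum_{j\in S}x_j^2=t\|x\|^2\,.
\]
Hence $x^TGx\le4\eta^{-2}\|x\|^2$.

\subsection{The constant $1/e$}

If $x=V\theta$ then $x-\hat x=V\Theta_S\theta$. Therefore
\[
\<G,K\>=\E\,\Tr(V\Theta_S^2V)\le\E\,\Tr(V\Theta_SV)\,.
\]
Let $S(\tau)$ be a sample of intensity $\tau\in[0,t]$, and set
\[
W=V\Theta_{S(\tau)}V\,,\qquad A(\tau)=\E W\,,\qquad s_j(\tau)=A_{jj}(\tau)\,.
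\]
The matrix $A$ has rank at most $a$. We may assume $K\neq0$, and we omit from all sums the indices with $v_j=0$. For the other indices, $0<s_j\le1$.

Adding $l$ to the sample decreases $W_{jj}$ by $W_{jl}^2/(W_{ll}+\eta)$. The function $(y,z)\mapsto y^2/z$ is jointly convex, so
\[
-s_j'=\sum_l\E\frac{W_{jl}^2}{W_{ll}+\eta}\ge\sum_l\frac{A_{jl}^2}{s_l+\eta}=\|B_j\|^2\,,\qquad\text{where } B_{jl}=\frac{A_{jl}}{\sqrt{s_l+\eta}}\,.
\]
Let $\Pi$ be the projector onto the row space of $B$, so that $\Tr\,\Pi\le a$. Since $B_{jj}=\<B_j,\Pi_j\>$, we have $B_{jj}^2\le\|B_j\|^2\,\Pi_{jj}$. With $\psi(s)=\log(1/s)+\eta/s$, it follows that
\[
\frac{d}{d\tau}\psi(s_j)=\frac{-s_j'}{B_{jj}^2}\ge\frac1{\Pi_{jj}}\,.
\]
Put $w_j=s_j(t)$. At every time $\tau$, Cauchy--Schwarz gives $\sum_jw_j^2/\Pi_{jj}\ge(\sum_jw_j)^2/a$. Integrate over $\tau$ and use $\psi(s_j(0))\ge0$ to get
\[
\frac ta\Big(\sum_jw_j\Big)^2\le\sum_jw_j^2\,\psi(w_j)=\sum_jw_j\Big(w_j\log\frac1{w_j}+\eta\Big)\,.
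\]
Let $\bar w=\sum_jw_j/N$, $w_*=\sum_jw_j^2/\sum_jw_j\ge\bar w$, and $\lambda'=tN/a$. Jensen's inequality with weights proportional to $w_j$ yields
\[
\lambda'\bar w\le w_*\log(1/w_*)+\eta\,.
\]
The right-hand side is at most $1/e+\eta$, which gives $\bar w\le e^{e\eta}\varphi(\lambda')$ when $\lambda'\ge1$.

Suppose $\lambda'<1$. If $\bar w\le1/e$ then $\bar w\le\varphi(\lambda')$. Otherwise $w_*\log(1/w_*)\le\bar w\log(1/\bar w)$, because this function decreases on $[1/e,1]$. Dividing by $\bar w$ gives $\lambda'\le\log(1/\bar w)+e\eta$. In all cases $\<G,K\>\le N\bar w\le e^{e\eta}N\varphi(\lambda')$.\qed

\section{Proof of Theorem \ref{thm:cover}}\label{sec:cover}

The theorem follows from a version for random matrices.

\begin{lemma}\label{lem:random}
Let $0<\kappa<1/2$, and assume that $r$ and $m/r$ are large in terms of $\kappa$. Let $M$ be a random element of $\cM$ taking finitely many values. Then there is a finitely valued random affine subspace $\cL$, of dimension at most $mr$, such that
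\[
\Ent(\cL)\le C\sqrt\kappa\,mr\,,\qquad\E\,{\rm dist}(M,\cL)\le C\sqrt{\kappa\,mn}\,.
\]
\end{lemma}

\begin{proof}(Theorem \ref{thm:cover})
Take a net in $\cM$ of radius $\delta\sqrt{mn}/2$ with at most $(C/\delta)^{mn}$ points. Apply the lemma to the uniform distribution on any subset of the net, with $\kappa$ small in terms of $\delta$. By Markov's inequality, with probability at least $1/2$ both of the following hold: the distance is at most $\delta\sqrt{mn}/2$, and the value taken by $\cL$ has probability at least $e^{-\delta mr/2}$. So $e^{\delta mr/2}$ subspaces serve half of the subset. Repeating on what remains exhausts the net in $1+mn\log_2(C/\delta)\le e^{\delta mr/2}$ rounds.
\end{proof}

We first prove two lemmas about measures on $\reals^r$, and then apply them to the rows of the factors of $M$. All measures below are finitely supported probability measures.

\subsection{Cells with stable covariance}

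\begin{lemma}\label{lem:cells}
Let $1/\eps\ge2$ be an integer, let $r$ be large in terms of $\eps$, and put $T=\lceil\eps^2r\rceil$, $\theta=(\eps/3)^{1/\eps}$. The support of any measure $\mu$ on $\reals^r$ has a partition of entropy at most $\eps r$, in which each cell $A$ has a projector $P$ and a point $z$ with the following properties.
\begin{itemize}
\item[(a)] $\|P^\perp(x-z)\|^2\le\eps r$ for all $x\in A$.
\item[(b)] For every measure $\mu'\le2^T\mu(\,\cdot\,|A)$ there is a projector $Q$ with $\Cov(\mu')\succeq\theta Q$ and $\|Q-P\|_F^2\le3\eps r$.
\end{itemize}
\end{lemma}

\begin{proof}
We extract the cells one at a time. Let $s=\lceil\eps r\rceil$ and $\theta_k=(3/\eps)^k\theta$. Start with $A$ equal to the set of points not yet assigned, $P=\id$ and $k=0$. Suppose that there are a subspace $F\subseteq{\rm range}(P)$ of dimension $s$, with projector $P_F$, and a point $z'$ such that
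\begin{equation}\label{eq:shrink}
\mu\big\{x\in A:\ \|P_F(x-z')\|^2\le2\theta_kr\big\}\ge2^{-T-1}\mu(A)\,.
\end{equation}
Then replace $A$ by this subset, $P$ by $P-P_F$, and $k$ by $k+1$, and repeat. When no such choice exists, $A$ becomes a cell.

There are at most $1/\eps$ steps, so $\theta_k\le1$ throughout. After $k$ steps there is a point $z$ with
\begin{equation}\label{eq:inv}
\|P^\perp(x-z)\|^2\le\eps\theta_kr\qquad\text{for all }x\in A\,.
\end{equation}
This follows by induction from $\eps\theta_k+2\theta_k\le\eps\theta_{k+1}$, and it proves (a).

Let $p_l$ be the mass of the $l$-th cell and $w_l=\sum_{l'\ge l}p_{l'}$. Then $p_l\ge2^{-(T+1)/\eps}w_l$, and $\sum_lp_l\log(1/w_l)\le\int_0^1\log(1/w)\,dw=1$. The entropy is thus at most $1+\eps^{-1}(T+1)\log2\le\eps r$.

For (b), let $Q$ project onto the eigenvectors of $\Cov(\mu')$ with eigenvalue at least $\theta_k$. Suppose ${\rm range}(P)\cap\ker Q$ contained a subspace $F$ of dimension $s$. Taking for $z'$ the mean of $\mu'$, Markov's inequality would give $\mu'$-mass at least $1/2$ to the set in (\ref{eq:shrink}). Then (\ref{eq:shrink}) would hold, a contradiction. Hence $\Tr\,Q\ge\Tr\,P-\eps r$. Moreover $\theta_k\Tr(QP^\perp)\le\Tr(\Cov(\mu')P^\perp)\le\eps\theta_kr$ by (\ref{eq:inv}). Therefore
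\[
\|Q-P\|_F^2=2\,\Tr(QP^\perp)+\Tr\,P-\Tr\,Q\le3\eps r\,.\qedhere
\]
\end{proof}

\subsection{Stable covariances force large entries}

\begin{lemma}\label{lem:tail}
Let $\mu,\nu$ be measures on the ball of radius $\sqrt r/\kappa$. Assume that
\[
\Tr\big(\Cov(\mu')\Cov(\nu')\big)\ge\beta r\qquad\text{for all measures }\mu'\le2^T\mu,\ \nu'\le2^T\nu\,.
\]
Put $b=\beta\kappa^2/32$ and assume $bT\ge2\sqrt r$. Let $g=\<x,y\>/\sqrt r$, with $x\sim\mu$ and $y\sim\nu$ independent. Then
\[
\E(|g|-1)_+^2\ge\exp\big(-4r/(b^2T)\big)\,.
\]
\end{lemma}

\begin{proof}
Consider a pair $(\mu',\nu')$ as in the hypothesis, and let $u,v$ be $x,y$ centered under this pair. Then $\E\<u,v\>^2\ge\beta r$ and $\|u\|,\|v\|\le2\sqrt r/\kappa$. Apply F2 to the matrix $\mu'(x)\nu'(y)\<u,v\>$ and to the rescaled vectors $u,v$. This gives sign functions $f_0(x),h_0(y)$ with $\E[f_0h_0\<u,v\>]\ge\beta\kappa^2/8$. The functions $f=(f_0-\E f_0)/2$ and $h=(h_0-\E h_0)/2$ have mean zero, are bounded by one, and satisfy
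\begin{equation}\label{eq:disc}
\E_{\mu'\times\nu'}[f\,h\,g]\ge b/\sqrt r\,.
\end{equation}

Define a walk on pairs of measures, started at $(\mu,\nu)$. From $(\mu',\nu')$, draw signs $\sigma,\tau$ and move to $((1+\sigma f)\mu',(1+\tau h)\nu')$. Densities at most double, so the walk can be run for $T$ steps. Let $N$ be the mean of $g$ under the final product measure. We compare two laws for the signs.

Under ${\mathbb P}$ all signs are independent and uniform. The product measure is then a martingale, and Jensen's inequality gives $\E_{\mathbb P}(N-1)_+^2\le\E(|g|-1)_+^2$.

Under ${\mathbb Q}$, independently at each step, $(\sigma,\tau)$ has probability $(1+\rho\sigma\tau)/4$, where $\rho=2\sqrt r/(bT)\le1$. Each sign has mean zero and their product has mean $\rho$. By (\ref{eq:disc}), each step raises the expected mean of $g$ by at least $\rho b/\sqrt r=2/T$. Replacing $x$ by $-x$ if necessary, we may assume $\E g\ge0$. Then $\E_{\mathbb Q}N\ge2$.

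Since $\E_{\mathbb P}(d{\mathbb Q}/d{\mathbb P})^2=(1+\rho^2)^T\le e^{4r/(b^2T)}$, Cauchy--Schwarz gives
\[
1\le\big(\E_{\mathbb Q}(N-1)_+\big)^2\le e^{4r/(b^2T)}\,\E_{\mathbb P}(N-1)_+^2\,.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:random}}

Fix $\eps\le\kappa^{20}$ with $1/\eps$ an integer. A further parameter $\zeta\le\kappa$, depending only on $\eps$ and $\kappa$, is chosen below.

\medskip\noindent{\bf Discretization.}
Write $M=X^0(Y^0)^T/\sqrt r$, where $X^0\in\reals^{m\times r}$ satisfies $(X^0)^TX^0=m\id$. Then $\|Y^0_j\|^2=(r/m)\sum_iM_{ij}^2\le r$. Round every entry of $X^0$ and $Y^0$ to a neighboring point of $\zeta{\mathbb Z}$, independently and without bias. The resulting matrices satisfy
\begin{equation}\label{eq:round}
\|X\|_F\le2\sqrt{mr}\,,\qquad\|Y_j\|\le2\sqrt r\,,\qquad\E\big\|XY^T/\sqrt r-M\big\|_F^2\le\zeta^2mn\,.
\end{equation}
A random point of $\zeta{\mathbb Z}^r$ with mean square norm at most $4r$ has entropy at most $hr$, where $h=\log(C/\zeta)$. This bounds each $\Ent(Y_j)$, and also the average of $\Ent(X_i)$ over $i$.

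\medskip\noindent{\bf Pinning.}
For any indices $i,j_1,j_2,\dots$, the chain rule gives
\[
\sum_{k\ge0}\Inf(X_i;Y_{j_{k+1}}\,|\,Y_{j_1},\dots,Y_{j_k})\le\Ent(X_i)\,.
\]
Average over uniform indices. It follows that there is a fixed set of at most $hr/\zeta^2$ rows of $Y$, whose values we denote by $\cF$, such that
\begin{equation}\label{eq:pin}
\frac1{mn}\sum_{i,j}\Inf(X_i;Y_j\,|\,\cF)\le\zeta^2\,.
\end{equation}
Since $m/r$ is large, $\Ent(\cF)\le h^2r^2/\zeta^2\le\kappa mr$.

Let $\mu_i,\nu_j$ be the laws of $X_i,Y_j$ given $\cF$. Draw $\cF$ and uniform indices $i,j$, and then draw $x\sim\mu_i$ and $y\sim\nu_j$ independently. Put $g=\<x,y\>/\sqrt r$. By (\ref{eq:pin}) and Pinsker's inequality, the law of $g$ is within $\zeta$ in total variation of the law of $\<X_i,Y_j\>/\sqrt r$. The function $\min(u^2,1)$ is $2$-Lipschitz, so (\ref{eq:round}) gives
\[
\E\min(g^2,1)\ge\E M_{ij}^2-3\zeta\,.
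\]
On the other hand $\E[X^TX\,|\,M,Y]\preceq(1+\zeta^2)m\id$, whence $\E[xx^T|\cF]\preceq(1+\zeta^2)\id$. Since $x$ and $y$ are independent given $\cF$,
\[
\E g^2\le(1+\zeta^2)\,\E\|y\|^2/r\le\E M_{ij}^2+3\zeta^2\,.
\]
Finally $(|u|-1)_+^2\le u^2-\min(u^2,1)$, and so
\begin{equation}\label{eq:bounded}
\E(|g|-1)_+^2\le6\zeta\,.
\end{equation}

Now set to zero the rows of $X$ of norm larger than $\sqrt r/\kappa$, and redefine $\mu_i$ accordingly. This preserves (\ref{eq:bounded}). At most $4\kappa^2m$ rows are affected, so (\ref{eq:round}) remains true with $5\kappa^2$ in place of $\zeta^2$.

\medskip\noindent{\bf Splitting $\reals^r$.}
For each value of $\cF$, apply Lemma \ref{lem:cells} to every $\mu_i$ and every $\nu_j$. Let $P$ and $P'$ be the projectors of the cells containing $x$ and $y$. Suppose $\Tr(PP')\ge5\sqrt\eps\,r$. Any projectors $Q,Q'$ supplied by part (b) then satisfy
\[
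\Tr(QQ')\ge\Tr(PP')-2\sqrt{3\eps}\,r\ge\sqrt\eps\,r\,.
\]
So Lemma \ref{lem:tail} applies to the two cells, with $\beta=\theta^2\sqrt\eps$. Given $\cF,i,j$ and such a pair of cells, the mean of $(|g|-1)_+^2$ is at least $c_0=\exp(-4/(b\eps)^2)$, a number which depends only on $\eps$ and $\kappa$.

Choose $\zeta=c_0\sqrt\eps/6$. By (\ref{eq:bounded}), such pairs of cells have probability at most $\sqrt\eps$. Hence $\E\,\Tr(PP')\le6\sqrt\eps\,r$.

Let $\Pi$ project onto the eigenvectors of $\E[P|\cF]$ with eigenvalue at least $\eps^{1/4}$. It is a function of $\cF$, and $\Pi\preceq\eps^{-1/4}\E[P|\cF]$. Since $P$ and $P'$ are independent given $\cF$,
\begin{equation}\label{eq:split}
\E\,\Tr(\Pi^\perp P)\le\eps^{1/4}r\le\kappa^5r\,,\qquad\E\,\Tr(\Pi P')\le6\eps^{1/4}r\le6\kappa^5r\,.
\end{equation}

\medskip\noindent{\bf Encoding.}
Let $P,z$ belong to the cell of $X_i$. The vector $\Pi^\perp PX_i$ lies in the image under $\Pi^\perp P$ of the ball of radius $\sqrt r/\kappa$. By F3, this image is covered by $\exp(C\kappa^{-4}\Tr(\Pi^\perp P))$ balls of radius $\kappa\sqrt r$, with centers in the range of $\Pi^\perp$. Let $\hX_i$ be $\Pi^\perp P^\perp z$ plus the center of a ball containing $\Pi^\perp PX_i$. Define $\hY_j$ in the same way, with $\Pi$ in place of $\Pi^\perp$. By Lemma \ref{lem:cells}(a),
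\begin{equation}\label{eq:code}
\|\Pi^\perp X_i-\hX_i\|\le2\kappa\sqrt r\,,\qquad\|\Pi Y_j-\hY_j\|\le2\kappa\sqrt r\,.
\end{equation}
The pair $(\hX,\hY)$ is determined by $\cF$, the cells and the chosen balls. The triple $(\cF,i,X_i)$ has the same law as $(\cF,i,x)$, and similarly for $Y$. So (\ref{eq:split}) gives
\[
\Ent(\hX,\hY)\le\kappa mr+(m+n)(\eps r+C\kappa r)\le C\kappa mr\,.
\]

\medskip\noindent{\bf The subspace.}
Let $\cL_0=\{A\hY^T+\hX B^T:\ A\in\reals^{m\times r},\,B\in\reals^{n\times r}\}$. Its dimension is at most $m\,\Tr\,\Pi+n\,\Tr\,\Pi^\perp\le mr$. We have
\[
XY^T-X\hY^T-\hX Y^T=X(Y\Pi-\hY)^T+(X\Pi^\perp-\hX)Y^T\,.
\]
By (\ref{eq:round}) and (\ref{eq:code}), this matrix has nuclear norm at most $8\kappa r\sqrt{mn}$.

The orthogonal projection onto $\cL_0^\perp$ multiplies a matrix by a projector on each side, so it contracts the nuclear norm. The projection $N$ of $M$ can therefore be written as $N_1+N_2$, with
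\[
\|N_1\|_F\le\|M-XY^T/\sqrt r\|_F\,,\qquad\|N_2\|_*\le8\kappa\sqrt{rmn}\,.
\]
With $s=\lceil\kappa r\rceil$ we get $\E\|N-[N]_s\|_F\le\E\|N_1\|_F+\E\|N_2\|_*/\sqrt s\le C\sqrt{\kappa mn}$.

Also $\|N\|_F\le\sqrt{mn}$. By F4, $[N]_s$ is within $\kappa\sqrt{mn}$ of a point $\widehat N$ in a fixed set of size $\exp(C\kappa\log(C/\kappa)\,mr)$. The subspace $\cL=\widehat N+\cL_0$ has the required properties.\qed

\section{The algorithm and proof of Theorem \ref{thm:alg}}\label{sec:alg}

The algorithm has small parameters $\eta,\gamma,\theta\in(0,1/12)$ and a large parameter $\ell\ge1$. It uses five independent samples $S_1,\dots,S_5$ of intensity $q=\gamma p$, and an independent main sample of intensity $t=(1-6\gamma)p$. Set
\[
\Omega=\frac{mr}p\,,\qquad\omega=\frac{nr}{|E|}=\frac r{pm}\,,\qquad k=\Big\lceil\frac{\ell r}p\Big\rceil\,.
\]
The target for $\E\|\hM-M\|_F^2$ is $mn\varphi(\lambda)=\lambda\varphi(\lambda)\,\Omega$. In this section $o(\,\cdot\,)$ refers to $\omega\to0$ with the parameters fixed, uniformly in all other quantities. In particular $pm\to\infty$, $k=o(m)$, and both $k^2$ and $rk/q$ are $o(\Omega)$.

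\subsection{Two subroutines}

Let $D$ be an $m'\times n'$ matrix, $S$ a sample of its positions of intensity $q$, and $\beta>0$. Consider positive semidefinite matrices $W$ of order $m'+n'$ with diagonal entries at most $\beta$. Write $W_e$ for the entries of the upper right $m'\times n'$ block. Minimize
\[
F_S(W)=\sum_{e\in S}(W_e-D_e)^2+8\beta^2\Big(\Tr\,W/\beta-\log\det(\id+W/\beta)\Big)\,,
\]
and call the upper right block $\widehat D$ of the minimizer the \emph{$\beta$-fit} of $D$.

\begin{lemma}\label{lem:fit}
For any $q>0$, and all $X,Y$ whose rows have squared norm at most $\beta$,
\[
\E\|\widehat D-D\|_F^2\le9\|XY^T-D\|_F^2+\frac{72\beta}q\big(\|X\|_F^2+\|Y\|_F^2\big)\,.
\]
\end{lemma}

The second subroutine estimates the Gram matrix of a thin strip.

\begin{lemma}\label{lem:gram}
Let $A$ have at most $m$ rows, at most $k$ columns, rank at most $r$, and entries in $[-1,1]$. Let $P$ be a known projector of rank at most $r$, and $K=A^TP^\perp A/m$. From two independent samples of intensity $q$ one can compute, in polynomial time, a positive semidefinite $\hK$ with diagonal entries at most one and rank at most $r$, such that $\E\|\hK-K\|_*=o(r/p)$.
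\end{lemma}

These lemmas are proved in Sections \ref{sec:fit} and \ref{sec:gram}. We assume $\lambda\ge1$ until the last paragraph of this section.

\subsection{The unmarked block}

\noindent{\bf Step 1.} Let $M_1$ be the $\sqrt r$-fit of $M$ from $S_1$, truncated to rank $r$. Put $\Gamma=M-M_1$. By F1 and Lemma \ref{lem:fit}, $\E\|\Gamma\|_F^2\le C\Omega/\gamma$.

\medskip\noindent{\bf Step 2.} Let $\overline M$ be $M_1$ clipped to $[-1,1]$. Give row $i$ the score
\[
w_i=\sum_j(\overline M-M_1)_{ij}^2+\frac1q\sum_{j:\,(i,j)\in S_2}(M-\overline M)_{ij}^2\,,
\]
counting multiplicities. Put $v=\theta m$ and mark the row if $w_i\ge v/4$. Treat columns in the same way, with the same threshold. Call the marked sets $I$ and $J$.

Condition on $M_1$. The numbers $(\overline M-M_1)_{ij}$ and $(M-\overline M)_{ij}$ never have opposite signs, and their sum is $\Gamma_{ij}$. Hence
\[
\|\Gamma_i\|^2/2\le\E w_i\le\|\Gamma_i\|^2\,,\qquad{\rm Var}(w_i)\le4\,\E w_i/q\,.
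\]
Call a row or column \emph{heavy} if its squared norm in $\Gamma$ exceeds $v$. By Chebyshev's inequality, a heavy row or column stays unmarked with probability at most $32/(qv)=o(1)$. By Markov's inequality, $\E(|I|+|J|)\le8\,\E\|\Gamma\|_F^2/v\le Cr/(\gamma\theta p)$.

If $|I|+|J|>k$, the algorithm returns the $\sqrt r$-fit of $M$ from the main sample. This event is independent of that sample and has probability at most $C/(\gamma\theta\ell)$. It contributes at most $C\Omega/(\gamma\theta\ell)$ to the error. From now on we bound the error on the complementary event.

\medskip\noindent{\bf Step 3.} Let $B$ and $D$ be the restrictions of $M$ and $\Gamma$ to $I^c\times J^c$. Compute the $\beta$-fit of $D$ from $S_3$, with $\beta=\sqrt{vp}$. Add it to the restriction of $M_1$, and truncate to rank $r$ to obtain $M_2$.

For the analysis, let $D_0$ be $D$ with its heavy rows and columns set to zero. Then $\E\|D-D_0\|_F^2=o(\Omega)$. The matrix $D_0$ has rank at most $2r$, and its rows and columns have squared norm at most $v$.

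Let $U\Sigma V^T$ be the part of $D_0$ with singular values at least $\tau=\sqrt{v/p}$. Put $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$. Since $\Sigma\preceq\Sigma^2/\tau$, their rows have squared norm at most $v/\tau=\beta$. Further,
\[
\|XY^T-D_0\|_F^2\le2r\tau^2=2\theta\Omega\,,\qquad\|X\|_F^2+\|Y\|_F^2\le2\sqrt{2r}\,\|\Gamma\|_F\,.
\]
Lemma \ref{lem:fit} now gives
\begin{equation}\label{eq:bulk}
\E\|M_2-B\|_F^2\le C\theta^{1/2}\gamma^{-3/2}\,\Omega+o(\Omega)\,.
\end{equation}

\subsection{The strips}

\noindent{\bf Step 4.} Let $A=M_{I^c\times J}$ and $A'=(M_{I\times J^c})^T$. Let $P$ and $P'$ project onto the column space and the row space of $M_2$. Use $S_4,S_5$ and Lemma \ref{lem:gram} to obtain estimates $\hK,\hK'$ of
\[
K=A^TP^\perp A/m\,,\qquad K'=A'^TP'^\perp A'/m\,.
\]
Let $K_0=[\hK\oplus\hK']_r$, chosen block diagonal. Its diagonal entries are at most one.

The reason for keeping $r$ eigenvalues, and not $2r$, is that the two strips share the rank of $M$. Indeed the matrix
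\[
\begin{pmatrix}\id&0\\0&P^\perp\end{pmatrix}M\begin{pmatrix}\id&0\\0&P'^\perp\end{pmatrix}
=\begin{pmatrix}M_{I\times J}&A'^TP'^\perp\\P^\perp A&P^\perp BP'^\perp\end{pmatrix}
\]
has rank at most $r$. Its diagonal blocks have total squared norm at most $k^2+\|B-M_2\|_F^2$. If they are set to zero, the nonzero squared singular values become the nonzero eigenvalues of $m(K\oplus K')$. So these eigenvalues, after the first $r$, sum to at most $k^2+\|B-M_2\|_F^2$. Consequently
\begin{equation}\label{eq:share}
m\|K_0-K\oplus K'\|_*\le k^2+\|B-M_2\|_F^2+2m\big(\|\hK-K\|_*+\|\hK'-K'\|_*\big)\,.
\end{equation}

\medskip\noindent{\bf Step 5.} Put $\tA=A-PA^{S_4}$, and define $\tA'$ similarly. The subtracted matrices are known, so it suffices to estimate $\tA$ and $\tA'$. Predict each of their rows from the main sample, using the ridge predictor of the corresponding block of $K_0$. On $I^c\times J^c$ output $M_2$, and on $I\times J$ output zero.

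\begin{proof}(Theorem \ref{thm:alg})
With $Z=A^{S_4}-A$ we have $\tA=P^\perp A-PZ$. Hence $\tA^T\tA=mK+Z^TPZ$, and the last term has expected trace at most $rk/q=o(\Omega)$. The same holds for $\tA'$.

Let $G$ be the matrix of Lemma \ref{lem:linear} for $K_0$; it is block diagonal. Given $S_1,\dots,S_5$, the expected error on the two strips is
\[
\big\<G,\ \tA^T\tA\oplus\tA'^T\tA'\big\>\le e^{e\eta}\,\frac{mr}{et}+\frac4{\eta^2}\,\big\|\tA^T\tA\oplus\tA'^T\tA'-mK_0\big\|_*\,.
\]
The corner $I\times J$ costs at most $k^2=o(\Omega)$. Collecting all contributions, and using (\ref{eq:bulk}), (\ref{eq:share}) and Lemma \ref{lem:gram}, we get
\[
\E\|\hM-M\|_F^2\le\Big(\frac{e^{e\eta}}{e(1-6\gamma)}+\frac{C\theta^{1/2}}{\eta^2\gamma^{3/2}}+\frac C{\gamma\theta\ell}+o(1)\Big)\,\Omega\,.
\]
Choose $\eta$ and $\gamma$ small, then $\theta$ small, then $\ell$ large, and finally $\omega$ small. Since $\Omega/e=mn\varphi(\lambda)$, this proves the theorem for $\lambda\ge1$.

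If $\lambda\le\delta/2$, the algorithm returns zero. If $\delta/2<\lambda<1$, then $n<r/p\le k$, so the whole matrix is a strip. Skip steps 1--3, take $A=M$ and $P=0$, and predict the rows using $\hK$. Lemmas \ref{lem:linear} and \ref{lem:gram} bound the error by $e^{e\eta}mn\,\varphi((1-6\gamma)\lambda)+o(\Omega)$. This suffices, because $mn\varphi(\lambda)\ge\delta\Omega/(2e)$.
\end{proof}

\section{Proof of Lemma \ref{lem:fit}}\label{sec:fit}

Let $h(W)=\Tr\,W/\beta-\log\det(\id+W/\beta)$, so that $0\le h(W)\le\Tr\,W/\beta$. With $B=\beta\id+W$, the second derivative of $h$ in a symmetric direction $\Delta$ is
\[
\|B^{-1/2}\Delta B^{-1/2}\|_F^2\ge\frac{\Delta_{ab}^2}{B_{aa}B_{bb}}\ge\frac{\Delta_{ab}^2}{4\beta^2}\qquad\text{for all }a,b\,.
\]
Thus, if $W$ minimizes $F_S$, then $F_S(W')\ge F_S(W)+(W'_e-W_e)^2$ for every feasible $W'$ and every position $e$.

Let $W'$ minimize $F_{S+e}$, and put $u=W_e-D_e$, $u'=W'_e-D_e$. Adding the last inequality to its analogue for $F_{S+e}$ gives $u^2-u'^2\ge2(u-u')^2$. This implies $|u|\le3|u'|$. Sum over $e$ and apply (\ref{eq:mecke}):
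\[
\E\|\widehat D-D\|_F^2\le\frac9q\,\E\sum_{e\in S}(W_e-D_e)^2\le\frac9q\,\E F_S(W^0)
\]
for every fixed feasible $W^0$. Take for $W^0$ the Gram matrix of the rows of $X$ and $Y$. Then $\E F_S(W^0)\le q\|XY^T-D\|_F^2+8\beta(\|X\|_F^2+\|Y\|_F^2)$.\qed

\section{Proof of Lemma \ref{lem:gram}}\label{sec:gram}

Padding with zeros, we may assume that $A$ is $m\times k$. Call a symmetric matrix $H$ \emph{admissible} if $\|H\|_2\le1$ and $H=XY^T$, where the rows of $X$ and $Y$ have squared norm at most $q$. Let $\|\Delta\|_\circ$ be the maximum of $\<\Delta,H\>$ over admissible $H$. This seminorm is the value of a semidefinite program. By duality and F2,
\begin{equation}\label{eq:seminorm}
\|\Delta\|_\circ\le\|\Delta\|_*\,,\qquad\|\Delta\|_\circ\le2q\|\Delta\|_{\infty\to1}\,.
\end{equation}
From the two samples form $K_1=(A^S)^TP^\perp A^{S'}/m$. Let $K_2$ be nearest to $K_1$ in this seminorm among positive semidefinite matrices with diagonal entries at most one. The estimate is $\hK=[K_2]_r$.

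\subsection{Bounding the noise}

We claim that $\E\|K_1-K\|_\circ=o(k)$. With $Z=A^S-A$ and $Z'=A^{S'}-A$,
\[
m(K_1-K)=A^TP^\perp Z'+Z^TP^\perp A-Z^TPZ'+Z^TZ'\,.
\]
For a fixed projector $\Pi$ of rank at most $r$, we have $\E\|\Pi Z\|_F^2\le rk/q$. Apply this to $P$ and to the projector onto the column space of $P^\perp A$. The first three terms then have total expected nuclear norm at most $2\sqrt{mk}\sqrt{rk/q}+rk/q=o(mk)$.

For the last term we symmetrize. Subtracting independent copies and using Jensen's inequality,
\[
\E\|Z^TZ'\|_{\infty\to1}\le q^{-2}\,\E\|\Xi^T\Xi'\|_{\infty\to1}\,.
\]
Here $\Xi$ is built from a sample of intensity $2q$, each point $(i,j)$ of which adds $\pm A_{ij}$ to $\Xi_{ij}$ with an independent sign, and $\Xi'$ is an independent copy. The numbers $n_i,n_i'$ of points in row $i$ are Poisson with mean $d=2qk$. Let $T=(m/k)^{1/4}$. It tends to infinity, so we may assume $T\ge2$.

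If $n_i>Td$ then $n_i\le4(n_i-d)^2/(Td)$. Hence $\E[n_i;\,n_i>Td]\le4/T$. Row $i$ contributes at most $n_in_i'$ to the norm. So the rows with $\max(n_i,n_i')>Td$ contribute at most $8md/T$ in expectation.

For the other rows, condition on the positions and fix sign vectors $a,b$. The variables $\xi_i=\<\Xi_i,a\>$ and $\xi'_i=\<\Xi'_i,b\>$ are independent and subgaussian with variance proxy $Td$. For $uTd\le1/2$,
\[
\E e^{u\xi_i\xi_i'}\le\E e^{u^2Td\,\xi_i^2/2}\le(1-u^2T^2d^2)^{-1/2}\le e^{u^2T^2d^2}\,.
\]
Take $u=1/(T^3d)$, so that $mu^2T^2d^2=k$. The expected maximum of $\sum_i\xi_i\xi_i'$ over the $4^k$ pairs $(a,b)$ is at most $(k\log4+k)/u\le3md/T$.

By (\ref{eq:seminorm}) we conclude that $\E\|Z^TZ'\|_\circ\le44\,mk/T=o(mk)$, which proves the claim.

\subsection{Passing to the nuclear norm}

Let $\Delta=K_2-K$. Since $K$ is feasible in the definition of $K_2$, we have $\E\|\Delta\|_\circ=o(k)$. Also $\Tr|\Delta|\le2k$, where $|\Delta|=(\Delta^2)^{1/2}$.

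Fix $\Lambda\ge1$. Obtain $H$ from $\Delta$ by replacing the eigenvalues of modulus above $1/(\Lambda q)$ by their signs, and the others by zero. Then $H^2\preceq\Lambda q|\Delta|$. Let $\Pi$ project onto the coordinates $j$ with $|\Delta|_{jj}\le\Lambda$; it omits at most $2k/\Lambda$ coordinates. The factorization $\Pi H\Pi=(\Pi H)(\Pi H^2)^T$ shows that $\Lambda^{-2}\Pi H\Pi$ is admissible. For $W=K$ and for $W=K_2$,
\[
\|W-\Pi W\Pi\|_*\le2\|\Pi^\perp W^{1/2}\|_F\|W^{1/2}\|_F\le3k/\sqrt\Lambda\,.
\]
Therefore $\<\Delta,H\>\le\Lambda^2\|\Delta\|_\circ+6k/\sqrt\Lambda$.

The matrix $\hK-K$ has rank at most $2r$. Its nuclear norm is thus at most twice the sum of the $2r$ largest singular values of $\Delta$, and this sum is at most $2r/(\Lambda q)+\<\Delta,H\>$. Hence
\[
\E\|\hK-K\|_*\le\frac{4r}{\Lambda q}+\frac{12k}{\sqrt\Lambda}+\Lambda^2\,o(k)\,.
\]
With the parameters fixed, both $r/q$ and $k$ are $O(r/p)$. Since $\Lambda$ is arbitrary, the lemma follows.\qed

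\end{document}
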